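\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\ones}{\mathbf{1}_n}
\newcommand{\real}{\mathbb{R}}
\newcommand{\intD}{\mathrm{int}(\Delta_n)}
\newcommand{\vleft}{v_{\mathrm{left}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Assign and Appraise Revisited: A Short Proof of the Convergence
Theorem for Donor-Controlled Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the assignment and appraisal model of Huang, Paccagnan, Mei, and Bullo,
team members pass work to one another according to appraisals that they revise
from observed performance. The main theorem on this model states that, under
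donor-controlled work flow, a strongly connected team with positive
self-appraisals learns the optimal workload in three cases: the team has two
members, the initial appraisal matrix has rank one, or an auxiliary scaling
vector stays bounded. We give a short, self-contained proof of all three
statements. The third follows from one integral identity, Barb\u{a}lat's lemma,
and a Cauchy estimate. The first two reduce to the third through a single chain
of inequalities. Convexity of the performance functions is not needed.
Separately, a three-member example with unequal power-law exponents shows that
the boundedness hypothesis cannot be removed.
\end{abstract}

\section{Introduction}
A team can divide a task well only if it finds out who is good at it. Huang
\emph{et al.}~\cite{HPMB} proposed the assignment and appraisal (ASAP) model to
explain how this can happen without a manager.

\subsection{Problem description}
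The model couples two processes. Appraisals follow replicator dynamics, so each
member raises their opinion of neighbors who perform well. Work follows a
compartmental flow whose rates are the appraisals. The question is whether the
workload tends to the optimal one and the appraisals settle. The main result
of~\cite{HPMB}, its Theorem~10, gives three sufficient conditions. Our aim is a
simpler proof of that theorem. Statement numbers and comparisons refer to the
August 2020 arXiv version of~\cite{HPMB}.

\subsection{Contributions}
\begin{enumerate}
\item We prove the full theorem by one argument
(Theorem~\ref{thm:main}). We show directly that a bounded scaling vector forces
the appraisal matrix to satisfy the Cauchy criterion, so no equilibrium has to
be constructed in advance. For two-member and rank-one teams we bound the
scaling vector explicitly, so these cases need no stability analysis of their
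own.

\item We show that, for general performance functions, the conditional
statement has to remain conditional (Theorem~\ref{thm:fail}). Thus the
boundedness conjectured in~\cite{HPMB} can fail. The proof of
Theorem~\ref{thm:main} does not use this example.
\end{enumerate}

\subsection{Related works}
\subsubsection*{The original proof}
The ASAP model builds on the collective learning models of Mei \emph{et
al.}~\cite{MFKB}. The only earlier proof of the theorem known to us is the one
in~\cite{HPMB}. For rank-one teams it constructs an equilibrium appraisal
matrix, centers a performance-entropy Lyapunov function there, and simplifies
the derivative using conserved cycle constants. The two-member proof is omitted
as similar. For the conditional statement it introduces a second function and
applies LaSalle's principle to a reduced system. That principle gives
convergence to a set, and a further argument is needed to reach a single limit.

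We keep two ideas from~\cite{HPMB} and rederive both in
Lemma~\ref{lem:id}: the appraisal matrix is a diagonal scaling of its initial
value, and the second function has an explicit derivative. We dispense with the
equilibrium construction, the performance-entropy function, the general cycle
constants, and the invariance principle. No result of~\cite{HPMB} is assumed.

\subsubsection*{Matrix scaling and replicator dynamics}
Our Cauchy estimate adapts the standard relative-entropy argument that a
diagonal scaling with prescribed row and column sums is unique;
see~\cite{Idel} for a survey of this subject. Bounding a $2\times2$ determinant
by a cross-ratio is an elementary relative of Birkhoff's contraction
bound~\cite{Birkhoff}. Averaging logarithms against an equilibrium is classical
for replicator dynamics~\cite{HS}.

\subsection{Paper organization}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:id} derives two
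identities. Section~\ref{sec:main} proves the convergence theorem.
Section~\ref{sec:fail} gives the example.

\subsection{Notation}
We write $\ones$ for the all-ones vector, $I_n$ for the identity matrix,
$\Delta_n$ for the probability simplex, and $\intD$ for the set of its positive
vectors. Inequalities between arrays are entrywise. An irreducible
row-stochastic matrix $A$ has exactly one vector $w\in\Delta_n$ with
$A^\top w=w$, by the Perron--Frobenius theorem; it is denoted by $\vleft(A)$.

\section{Framework and Donor-Controlled ASAP Model}\label{sec:model}

\subsection{Workload, performance, and appraisals}
A team has $n\ge2$ members. Member $i$ carries a share $w_i$ of the work,
performs at level $p_i(w_i)$, and holds an appraisal $a_{ij}$ of member $j$.
The workload $w$ lies in $\intD$, and the matrix $A=(a_{ij})$ is
row-stochastic. We abbreviate $[p_1(w_1),\dots,p_n(w_n)]^\top$ to $p(w)$ or
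$p$.

\begin{assumption}[Performance functions]\label{ass:p}
Each $p_i:(0,1]\to[0,\infty)$ is $C^1$, strictly decreasing, and integrable,
and $p_i(z)\to\infty$ as $z\to0^+$.
\end{assumption}

This is Assumption~1 of~\cite{HPMB} without convexity. It also covers the power
laws of Assumption~2 there, and it is in force throughout.

\subsection{Model and well-posedness}
\begin{definition}[Donor-controlled ASAP model~\cite{HPMB}]
Starting from a row-stochastic $A(0)=A_0$ and from $w(0)=w_0\in\intD$, the team
evolves by
\begin{equation}\label{eq:model}
\dot a_{ij}=a_{ij}\big(p_j-(Ap)_i\big),\qquad \dot w=A^\top w-w.
\end{equation}
\end{definition}

The vector field is $C^1$ on the set $\{A\ones=\ones,\ w\in\intD\}$ and tangent
to it, so there is a unique maximal solution in this set. Each $a_{ij}$ solves
a scalar linear homogeneous equation, so it stays positive or stays zero. Hence
$A(t)$ is row-stochastic, $\dot w_i\ge-w_i$, and $w_i(t)\ge e^{-t}w_i(0)$. On
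bounded time intervals the solution therefore stays in a compact subset, and so
it exists for all $t\ge0$.

\subsection{Optimal workload}
As $c$ increases from $\max_ip_i(1)$ to $\infty$, the sum $\sum_ip_i^{-1}(c)$
decreases strictly and continuously from a value above $1$ to $0$. Hence there
is a unique $w^*\in\intD$ at which all members perform equally, say
$p(w^*)=p^*\ones$. This is the \emph{optimal workload}, called
$w^{\mathrm{opt}}$ in~\cite{HPMB}. It maximizes the strictly concave total
utility
\[
H(w)=\sum_{i=1}^n\int_0^{w_i}p_i(z)\,dz,
\]
which takes values in $[0,C]$, where $C=\sum_i\int_0^1p_i(z)\,dz$. We measure
the distance from optimality by the \emph{gap}
\begin{equation}\label{eq:gap}
g(w)=(w^*-w)^\top p=\sum_{i=1}^n(w_i^*-w_i)\big(p_i(w_i)-p^*\big).
\end{equation}
The $i$th summand is nonnegative, vanishes only at $w_i=w_i^*$, and tends to
$\infty$ as $w_i\to0$.

\section{Properties of Appraisal Dynamics:\\ Scaling and Accumulated Gap}
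\label{sec:id}
Along a trajectory of~\eqref{eq:model}, define $x(t),y(t)\in\real^n$ by
$x(0)=y(0)=0$ and
\begin{equation}\label{eq:xy}
\dot x=p-(w^\top Ap)\ones,\qquad \dot y=Ap-(w^\top Ap)\ones.
\end{equation}
The \emph{scaling vector} $v$ has entries $v_j=e^{x_j}$, and the
\emph{accumulated gap} is $G(t)=\int_0^tg(w(\tau))\,d\tau\ge0$.

\begin{lemma}[Scaling and accumulated gap]\label{lem:id}
For all $t\ge0$,
\begin{gather}
a_{ij}(t)=a_{ij}(0)\,e^{x_j-y_i}=\frac{a_{ij}(0)\,v_j}{(A_0v)_i},
\label{eq:scale}\\
\big|(w^*)^\top x(t)-G(t)\big|\le C.\label{eq:acc}
\end{gather}
\end{lemma}

\begin{proof}
We have $\dot a_{ij}=a_{ij}(\dot x_j-\dot y_i)$, which gives the first equality
in~\eqref{eq:scale}. Summing it over $j$ gives $e^{y_i}=(A_0v)_i$, hence the
second. Next, $A^\top w=w+\dot w$ yields
\[
(w^*)^\top\dot x=(w^*-w-\dot w)^\top p=g(w)-\tfrac{d}{dt}H(w).
\]
Integrating and using $0\le H\le C$ proves~\eqref{eq:acc}.
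\end{proof}

By~\eqref{eq:scale}, $A=\diag(A_0v)^{-1}A_0\diag(v)$. Thus $(v,w)$ is the
solution of the reduced system~\cite[eq.~(9)]{HPMB} with $v(0)=\ones$, and $v$
is exactly the vector that appears in the original theorem.

\section{Convergence Analysis for Donor-Controlled Work Flow}\label{sec:main}
The proof uses Barb\u{a}lat's lemma~\cite[Theorem~1]{FW}: \emph{if
$\psi:[0,\infty)\to\real$ is uniformly continuous and $\int_0^t\psi$ has a
finite limit as $t\to\infty$, then $\psi(t)\to0$.}

\begin{theorem}[Convergence to the optimal workload]\label{thm:main}
Consider~\eqref{eq:model} under Assumption~\ref{ass:p}. Let $w_0\in\intD$, and
let $A_0$ be row-stochastic and irreducible with positive diagonal. Suppose
that one of the following holds:
\begin{enumerate}
\item\label{s:two} $n=2$ and $A_0>0$;
\item\label{s:rank} $A_0=\ones a^\top$ for some $a\in\intD$;
\item\label{s:bdd} $v(t)$ is bounded on $[0,\infty)$.
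\end{enumerate}
Then $(A(t),w(t))\to(A^*,w^*)$, where $A^*$ is row-stochastic, has the
zero/positive pattern of $A_0$, and satisfies $\vleft(A^*)=w^*$. In
case~\ref{s:rank}, $A^*=\ones(w^*)^\top$.
\end{theorem}

In~\cite{HPMB}, boundedness is assumed for all initial conditions. Here it is
needed only along the trajectory in question.

\begin{proof}
We start with case~\ref{s:bdd}, in which $x$ is bounded above.
By~\eqref{eq:acc}, $G$ is bounded and $(w^*)^\top x\ge-C$. Since $w^*>0$, it
follows that $x$ is also bounded below.

\emph{The workload converges.}
By~\eqref{eq:gap}, the function $h=\min\{g,1\}$, set equal to $1$ on the
boundary, is continuous on the compact set $\Delta_n$ and vanishes only at
$w^*$. Since $\dot w$ and $G$ are bounded, $h(w(t))$ is uniformly continuous
and integrable. Barb\u{a}lat's lemma gives $h(w(t))\to0$, that is,
$w(t)\to w^*$. Consequently $p$, $\dot A$, and
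$\ddot w=\dot A^\top w+(A^\top-I_n)\dot w$ are bounded. The same lemma now
gives $A^\top w-w=\dot w\to0$, and so
\begin{equation}\label{eq:stat}
A(t)^\top w^*\to w^*.
\end{equation}

\emph{The appraisals converge.}
For times $s$ and $t$, put $B=A(t)-A(s)$, $\xi=x(t)-x(s)$, and
$\eta=y(t)-y(s)$. The logarithm has slope at least $1$ on $(0,1]$.
Hence~\eqref{eq:scale} gives $b_{ij}^2\le b_{ij}(\xi_j-\eta_i)$ when
$a_{ij}(0)>0$, and both sides vanish otherwise. Multiply by $w_i^*$ and sum.
The terms in $\eta$ cancel because $B\ones=0$, leaving
\begin{equation}\label{eq:cauchy}
\sum_{i,j}w_i^*b_{ij}^2\le(B^\top w^*)^\top\xi.
\end{equation}
As $s,t\to\infty$, the vector $\xi$ stays bounded, while $B^\top w^*\to0$
by~\eqref{eq:stat}. So $A(t)$ is Cauchy and tends to a row-stochastic $A^*$
with $(A^*)^\top w^*=w^*$. Since $x$ is bounded, \eqref{eq:scale} shows that
$A^*$ has the pattern of $A_0$. It is therefore irreducible, and
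$\vleft(A^*)=w^*$.

\emph{Cases~\ref{s:two} and~\ref{s:rank} imply case~\ref{s:bdd}.}
We claim that in both cases there is a constant $\theta\in[0,1)$ with
\begin{equation}\label{eq:theta}
(w^*)^\top\dot y=(w^*-w)^\top Ap\le\theta\,g(w).
\end{equation}
In case~\ref{s:rank}, the rows of $A(t)$ are equal by~\eqref{eq:scale}, so $Ap$
is a multiple of $\ones$ and $\theta=0$ works. In case~\ref{s:two}, $w^*-w$ is
a multiple of $[1,-1]^\top$, and $[1,-1]A=(\det A)[1,-1]$. The middle term
of~\eqref{eq:theta} thus equals $(\det A)\,g(w)$. Now
$\det A=a_{11}a_{22}(1-\kappa)$, where
$\kappa=a_{12}a_{21}/(a_{11}a_{22})>0$ is constant by~\eqref{eq:scale}. So
$\theta=\max\{0,1-\kappa\}$ works.

In both cases $a_{\min}=\min_{i,j}a_{ij}(0)$ is positive. Let
$\mu(t)=\max_jx_j(t)$. From $a_{ij}(t)\le1$ and~\eqref{eq:scale} we get
$y_i\ge\mu+\ln a_{\min}$ for every $i$. Combining this with the integral
of~\eqref{eq:theta} and with~\eqref{eq:acc},
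\begin{equation}\label{eq:chain}
\mu+\ln a_{\min}\le(w^*)^\top y\le\theta G\le\theta(\mu+C).
\end{equation}
Thus $\mu\le(\theta C-\ln a_{\min})/(1-\theta)$, and $v$ is bounded. Finally,
in case~\ref{s:rank} the rows of $A^*$ are equal, and $(A^*)^\top w^*=w^*$
identifies each of them as $(w^*)^\top$.
\end{proof}

\section{Failure to Learn in a Strongly Connected Team}\label{sec:fail}
Huang \emph{et al.} conjectured, on the basis of simulations, that $v$ is
always bounded for strongly connected teams with positive self-appraisals. The
next result shows that this fails under their Assumption~1.

\begin{theorem}[Boundedness cannot be dropped]\label{thm:fail}
For $n=3$ there exist convex performance functions satisfying
Assumption~\ref{ass:p}, an irreducible row-stochastic $A_0$ with positive
diagonal, and $w_0\in\mathrm{int}(\Delta_3)$ such that $w(t)$ does not converge
to $w^*$. In particular, $v(t)$ is unbounded.
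\end{theorem}

\begin{proof}
For small $\epsilon\in(0,\frac12)$, set
\[
w^*=\frac{(1,2\epsilon,1)}{2+2\epsilon},\quad
\alpha^*=(\epsilon,\tfrac12,\epsilon),\quad
\gamma=(2\epsilon,2\epsilon,\tfrac12),
\]
and $p_i(z)=\frac4\epsilon(w_i^*/z)^{\gamma_i}$. These functions are convex,
satisfy Assumption~\ref{ass:p}, and have optimal workload $w^*$. Note that
$\alpha_i^*w_i^*$ does not depend on $i$.

Take indices modulo $3$, and consider the directed cycle with
$a_{i,i+1}=\alpha_i\in(0,1)$ and $a_{ii}=1-\alpha_i$. Then~\eqref{eq:model}
becomes
\begin{align*}
\dot\alpha_i&=\alpha_i(1-\alpha_i)(p_{i+1}-p_i),\\
\dot w_i&=\alpha_{i-1}w_{i-1}-\alpha_iw_i.
\end{align*}
The point $(\alpha^*,w^*)$ is an equilibrium. The product
$\prod_i\alpha_i/(1-\alpha_i)$ is conserved, since its logarithmic derivative
telescopes. Let $c$ be its value at $\alpha^*$, and let $\mathcal M$ be the
four-dimensional invariant manifold of pairs $(\alpha,w)$ on which it equals
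$c$.

Suppose that $w(t)\to w^*$ along a trajectory in $\mathcal M$.
Then~\eqref{eq:stat} holds, because it was deduced from $w(t)\to w^*$ alone. So
every limit point of $\alpha(t)$ has the form $r\alpha^*$ with $r\in[0,2]$, and
satisfies $\prod_ir\alpha_i^*=c\prod_i(1-r\alpha_i^*)$. The left side is
strictly increasing in $r$ and the right side is decreasing, so $r=1$. Hence
the trajectory converges to $(\alpha^*,w^*)$. It remains to find a trajectory
in $\mathcal M$ that does not.

Linearize in the variables $u_i=w_i-w_i^*$ and
$f_i=w_i^*(\alpha_i-\alpha_i^*)$. With
$\sigma_i=-\alpha_i^*w_i^*p_i'(w_i^*)$, so that $\sigma=(8\epsilon,4,2)$, we
obtain
\begin{align*}
\dot u_i&=\alpha_{i-1}^*u_{i-1}-\alpha_i^*u_i+f_{i-1}-f_i,\\
\dot f_i&=(1-\alpha_i^*)(\sigma_iu_i-\sigma_{i+1}u_{i+1}).
\end{align*}
The tangent space of $\mathcal M$ is given by $\sum_iu_i=0$ and
$\sum_if_i/(1-\alpha_i^*)=0$. For $0\le\epsilon<\frac12$, the quantities
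$u_2,u_3,\dot u_2,\dot u_3$ are coordinates on this space: if they vanish, then
$u=0$ and the $f_i$ are equal, hence zero. In these coordinates the linear
system depends continuously on $\epsilon$, and at $\epsilon=0$ it reads
\[
\ddot u_2=-\tfrac12\dot u_2-6u_2+u_3,\qquad
\ddot u_3=\tfrac12\dot u_2+2u_2-3u_3.
\]
Its characteristic polynomial is
\begin{multline*}
(\lambda^2+\tfrac12\lambda+6)(\lambda^2+3)-(\tfrac12\lambda+2)\\
=\lambda^4+\tfrac12\lambda^3+9\lambda^2+\lambda+16.
\end{multline*}
The first column of the Routh array is $1,\frac12,7,-\frac17,16$. By Routh's
theorem~\cite[Ch.~XV]{Gantmacher}, when this column has no zero entry, no root
lies on the imaginary axis and the sign changes count the roots in the right
half-plane. So there are two roots in each open half-plane, and the same holds
for small $\epsilon>0$.

The equilibrium is thus a hyperbolic saddle in $\mathcal M$. By the stable
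manifold theorem~\cite[Sec.~2.7]{Perko}, every trajectory converging to it
eventually lies in a two-dimensional local stable manifold. The initial points
of such trajectories lie in countably many images of that manifold under the
backward flow, so they form a null set in $\mathcal M$. Any other initial point
gives $w(t)\not\to w^*$, and then $v$ is unbounded by Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}
The convergence theorem for the donor-controlled ASAP model rests on three
estimates. The bound~\eqref{eq:acc} controls the workload,
\eqref{eq:cauchy} controls the appraisals, and~\eqref{eq:chain} verifies
boundedness for two-member and rank-one teams. Strong connectivity and positive
self-appraisals alone do not guarantee learning. Our example uses unequal
exponents, so it leaves open whether $v$ is always bounded when all members
follow power laws with a common exponent.

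\end{document}
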